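# Time Series with Zero Kolmogorov Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Kolmogorov dependence measure of Qiu, Han, Liu, and Caffo compares the past and the future of a time series at one common threshold. We ask how much of independence remains when this measure vanishes. We first show that the series can be deterministic. Every invertible ergodic system with entropy above $\log 2$ is isomorphic to a noiseless second-order recursion with uniform marginals and zero Kolmogorov dependence, and neither the constant nor the order can be lowered. We then find the exact worst-case probability that the order statistics cross a given boundary, which gives the counterparts of the Smirnov and Simes formulas. Lastly, under rapidly decaying Kolmogorov dependence, we show that the empirical distribution function converges uniformly at the rate $\sqrt{\log n/n}$, with an explicit constant. The rate and the constant are attained by the TASEP speed process, which has zero Kolmogorov dependence and whose Kolmogorov–Smirnov statistic has a Gumbel limit.

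**Keywords:** Kolmogorov dependence; Kolmogorov–Smirnov statistic; boundary crossing; Sinai's theorem; TASEP speed process

## 1 INTRODUCTION

A dependence condition describes a time series by its distance from an ideal case in which some coefficient is zero. For the mixing coefficients, the ideal case is independence. Qiu et al. (2021) introduced the Kolmogorov dependence measure and bounded it under autoregressive, mixing, weak dependence, and physical dependence assumptions. Their measure uses only the events $\{X_t\le u\}$, with the same threshold $u$ at all times. Its ideal case is therefore different: the indicators $\mathbf 1(X_t\le u)$ are independent for each fixed $u$, and nothing is assumed about two thresholds together. We call this property *Kolmogorov independence*.

Under Kolmogorov independence, each sample quantile has exactly the same distribution as under independence. This leaves two questions. Must such a series be unpredictable? And does the theorem of Kolmogorov (1933) on the empirical distribution function still hold? Four lines of earlier work are relevant.

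- **Conditions based on half-lines**: Leadbetter (1974) used a single-threshold condition to study maxima. Known criteria for convergence of the empirical process, such as those of Dedecker and Prieur (2007) and Rio (2017), control several thresholds jointly and give the rate $n^{-1/2}$.

- **Order statistics**: Jaworski and Rychlik (2008) and Butucea et al. (2018) studied order statistics with prescribed marginal laws. Hommel (1983) found the worst-case size of the Simes test under arbitrary dependence. Closest to our setting, Chi et al. (2024) gave upper bounds for crossing probabilities under a single-threshold notion of negative dependence. Kolmogorov independence is the equality case of that notion.

- **Particle systems**: The TASEP speed process of Amir et al. (2011) is known to have i.i.d. indicators at every threshold without being i.i.d. Busani et al. (2022) found its scaling limit over a window of thresholds of width $n^{-1/2}$, in which its empirical process already oscillates at order one.

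- **Bernoulli factors**: Sinai (1964) found a set with independent translates in every ergodic system of positive entropy. Quas and Soo (2016) constructed monotone factor maps between Bernoulli shifts. Smorodinsky and Thouvenot (1979) showed that three Bernoulli factors can span a system of positive entropy. Our first question asks for a nested continuum of Bernoulli factors.

We answer both questions in the negative and determine what holds instead. First, we locate at $\log 2$ the entropy threshold for an ergodic system to carry a Kolmogorov independent series with continuous marginals. Above it, the series can be chosen so that two consecutive observations determine the state. Second, we solve the worst-case one-sided boundary crossing problem for every boundary and every sample size. Third, we obtain the sharp almost sure rate of the Kolmogorov–Smirnov statistic under Kolmogorov dependence, together with its limit law in an extremal example.

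The main difficulty is that exact independence must be kept at a continuum of nested thresholds. In the ergodic problem we use the fact that two nearby thresholds together carry little more entropy than one. In the crossing problem we use the unimodality of binomial interval probabilities in the success parameter.

### 1.1 Organization

Section 2 defines Kolmogorov independence and treats the first question. Section 3 treats the empirical distribution function. Section 4 lists what remains open. The proofs are in Section A, with queueing estimates in Section B and supporting lemmas in Section C.

### 1.2 Notation

Logarithms are natural, $x_+:=\max(x,0)$, and $\oplus$ is addition modulo 2. We write $H(p):=-p\log p-(1-p)\log(1-p)$. "Uniform" means uniform on $[0,1]$ unless stated otherwise.

For a sample $X_1,\dots,X_n$ with marginal distribution function $F$, the order statistics are $X_{(1)}\le\dots\le X_{(n)}$, and

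$$N(u):=\sum_{t=1}^n\mathbf 1(X_t\le u),\qquad F_n:=\frac Nn,\qquad D_n^+:=\sup_u\{F_n(u)-F(u)\},\qquad D_n:=\sup_u|F_n(u)-F(u)|.$$

For integers $i<l$, we set $b(i,l;u):=\mathbb P\{i<\mathrm{Bin}(n,u)\le l\}$.

## 2 KOLMOGOROV INDEPENDENCE

We begin by recalling the dependence measure.

**Definition 2.1** (Qiu et al. (2021)). For finite non-empty sets $\mathcal S,\mathcal T\subseteq\mathbb Z$, let

$$\kappa(\mathcal S,\mathcal T):=\sup_{u\in\mathbb R}\Big|\mathbb P\Big(\max_{t\in\mathcal S\cup\mathcal T}X_t\le u\Big)-\mathbb P\Big(\max_{t\in\mathcal S}X_t\le u\Big)\mathbb P\Big(\max_{t\in\mathcal T}X_t\le u\Big)\Big|.$$

A stationary series is $(\Psi,\rho)$-Kolmogorov dependent if $\rho$ decreases to 0 and $\kappa(\mathcal S,\mathcal T)\le\Psi(|\mathcal S|,|\mathcal T|)\,\rho(\min\mathcal T-\max\mathcal S)$ whenever $\max\mathcal S\le\min\mathcal T$.

**Definition 2.2.** A finite or infinite sequence $\{X_t\}$ is *Kolmogorov independent* if $\kappa(\mathcal S,\mathcal T)=0$ whenever $\max\mathcal S<\min\mathcal T$.

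By induction, this holds if and only if the events $\{X_t\le u\}$ are mutually independent for each $u$. When the marginal $F$ is continuous, replacing $X_t$ by $F(X_t)$ changes neither $\kappa$ nor $D_n$, so we may assume uniform marginals.

The first theorem shows that Kolmogorov independence is compatible with complete predictability.

**Theorem 2.1** (Deterministic series). Let $\tau$ be an invertible ergodic measure-preserving map of a standard probability space $(\Omega,\mathcal F,\mathbb P)$, with entropy $h\in[0,\infty]$.

1. If $h>\log 2$, there is a uniformly distributed $f:\Omega\to[0,1]$ such that $X_t:=f\circ\tau^t$ is Kolmogorov independent and $\sigma(X_0,X_1)=\mathcal F$ up to null sets. In particular, for some measurable $g$,
$$X_{t+1}=g(X_{t-1},X_t)\quad\text{almost surely, for all }t\in\mathbb Z.$$
2. If $h<\log 2$, no $f$ with a continuous distribution makes $\{f\circ\tau^t\}$ Kolmogorov independent.
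3. No stationary Kolmogorov independent series with a continuous marginal satisfies a first-order recursion $X_{t+1}=g(X_t)$.

**Remark 2.2.** In part 1, the remote past and the remote future each generate $\mathcal F$. Hence the $\alpha$-mixing coefficients equal $1/4$, their largest possible value, at every lag. The product of an irrational rotation and the uniform Bernoulli shift on three symbols gives an example that is not even weakly mixing.

Kolmogorov independence also occurs in a natural model.

**Definition 2.3** (Amir et al. (2011)). Place a particle labeled $t$ at each site $t\in\mathbb Z$, and let neighbors swap at rate one whenever their labels are in increasing order. Particle $t$ has an asymptotic speed $U_t$, which is uniform on $[-1,1]$. We call $X_t:=(1+U_{-t})/2$ the *speed process*.

The speed process is stationary, ergodic, and Kolmogorov independent, although $\mathbb P(X_0=X_1)=1/6$ (Amir et al., 2011, Theorems 1.5, 1.7, and 2.1). We show below that it is extremal for the Kolmogorov–Smirnov statistic.

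## 3 THE EMPIRICAL DISTRIBUTION FUNCTION

We start with finite samples. Let $\mathcal K_n$ be the set of laws of Kolmogorov independent vectors $(X_1,\dots,X_n)$ with uniform marginals.

**Theorem 3.1** (Boundary crossing). For any $0\le c_1\le\dots\le c_n\le1$,

$$\max_{\mathcal K_n}\ \mathbb P\big(X_{(k)}\le c_k\text{ for some }k\big)=\min_{0=l_0<l_1<\dots<l_r=n}\ \sum_{s=1}^r b(l_{s-1},l_s;c_{l_s}),\tag{3.1}$$

where the minimum is also over $r$. The maximum is attained by an exchangeable vector.

The right-hand side is the value $V_n$ given by the recursion

$$V_0:=0,\qquad V_l:=\min_{0\le i<l}\{V_i+b(i,l;c_l)\}.\tag{3.2}$$

For two classical boundaries it has a closed form. For $0<x<1$, define

$$\Sigma_n(x):=\sum_{nx<k\le n}\pi_k,\qquad \pi_k:=\binom nk\Big(\frac kn-x\Big)^k\Big(1-\frac kn+x\Big)^{n-k}.$$

**Corollary 1** (Kolmogorov–Smirnov boundary). For $0<x<1$,

$$\min\Big\{\Sigma_n(x),\ 1-(1+e^{8x})e^{-2nx^2}\Big\}\le\max_{\mathcal K_n}\mathbb P(D_n^+\ge x)\le\Sigma_n(x).$$

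If $nx^2\to\infty$ and $nx^4\to0$, then $\Sigma_n(x)\sim e^{-2nx^2}/(2x)$.

For i.i.d. data, Smirnov's formula reads $\mathbb P(D_n^+\ge x)=\sum_k\pi_k\,x/(1-k/n+x)$ (Birnbaum and Tingey, 1951). The worst case is thus obtained by deleting one factor from each term. At any fixed significance level and for large $n$, the two bounds in Corollary 1 coincide at the critical value, which is asymptotic to $\frac12\sqrt{\log n/n}$.

**Corollary 2** (Simes boundary). For $0<\alpha<1$,

$$\max_{\mathcal K_n}\mathbb P\Big(X_{(k)}\le\frac{\alpha k}n\text{ for some }k\Big)\le\sum_{j=1}^n\frac{n!}{(n-j)!}\Big(\frac\alpha n\Big)^j<\frac\alpha{1-\alpha},$$

and the first inequality is an equality when $\alpha\le1/e$.

This probability is $\alpha$ under independence (Simes, 1986). For their larger class, Chi et al. (2024) obtained the upper bound $\alpha+2\alpha^2+6\alpha^3$ when $\alpha\le0.1$.

We now turn to time series and allow $\kappa$ to be positive.

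**Condition 3.2.** The series $\{X_t\}_{t\in\mathbb Z}$ is stationary with a continuous marginal. It is $(\Psi,\rho)$-Kolmogorov dependent with $\Psi(p,q)\le Cpq$ and

$$\sum_{m\ge0}(m+1)^k\rho(m)\le L_1L_2^k(k!)^a\quad\text{for all integers }k\ge0,\tag{3.3}$$

where $C,L_1,L_2>0$ and $a\ge0$ are constants.

For continuous marginals, this covers the univariate form of Condition 3.1 of Qiu et al. (2021) with fixed constants.

**Theorem 3.3** (Uniform rate). Under Condition 3.2, let $\sigma^2:=\sup_u\sum_{t\in\mathbb Z}\operatorname{Cov}\{\mathbf 1(X_0\le u),\mathbf 1(X_t\le u)\}$. Then

$$\limsup_{n\to\infty}\sqrt{\frac n{\log n}}\,D_n\le\sigma\quad\text{almost surely.}$$

Under Kolmogorov independence, $\sigma=1/2$. The next theorem shows that neither the logarithm nor the constant can be improved.

**Theorem 3.4** (Speed process). Let $\ell_n:=\frac12\log(4n/\log n)$. For the speed process, the following hold:

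1. $\sqrt{n/\log n}\,D_n\to1/2$ almost surely.
2. $\mathbb P(2nD_n^2-\ell_n\le y)\to\exp(-e^{-y})$ for every $y\in\mathbb R$.

Theorems 3.3 and 3.4 have two consequences.

1. No decay rate of the Kolmogorov dependence measure implies $D_n=O_P(n^{-1/2})$. Hence none implies Donsker's theorem or an inequality of Dvoretzky–Kiefer–Wolfowitz type with constants free of $n$.

2. Corollary 1, applied to $X_t$ and $1-X_t$, gives $\limsup_n\mathbb P(2nD_n^2-\ell_n>y)\le e^{-y}$ for every stationary Kolmogorov independent series with a continuous marginal. The speed process has limiting tail $1-\exp(-e^{-y})\sim e^{-y}$. It therefore also attains the centering $\ell_n$ and the tail constant.

## 4 DISCUSSION

When the Kolmogorov dependence measure vanishes, one quantile behaves exactly as it does under independence. Controlling all quantiles at once can cost a factor of order $\sqrt{\log n}$, and two observations can determine the whole series.

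Three questions are not settled here. Theorem 2.1 does not cover $h=\log2$. Theorem 3.1 is one-sided, and we do not have an exact formula for two boundaries. Finally, the extremal vectors of Theorem 3.1 need not extend to stationary series, so for stationary series we have proved sharpness only asymptotically.

## A PROOF OF MAIN RESULTS

### A.1 Proof of Theorem 2.1

For a $\tau$-invariant $\sigma$-field $\mathcal A$, let $h(\mathcal A)$ be the entropy of the corresponding factor. It is subadditive in $\mathcal A$. If $\mathcal A$ is generated by the translates of a finite-valued function, $h(\mathcal A)$ is at most the Shannon entropy of that function.

Let $E\in\mathcal A$. We call $\xi:E\to\{0,1\}$ a *$p$-coin on $E$ over $\mathcal A$* if, conditionally on $\mathcal A$, the variables $\xi(\tau^t\omega)$ for those $t$ with $\tau^t\omega\in E$ are i.i.d. Bernoulli$(p)$. The coin is *fair* if $p=1/2$. Two properties follow directly from the definition.

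- (i) If $\xi$ is a fair coin on $E$ over $\mathcal A$ and $B\cap E\in\mathcal A$, then $(\xi\oplus\mathbf 1_B)\circ\tau^{-1}$ is a fair coin on $\tau E$ over $\mathcal A$.
- (ii) Let $E,E'\in\mathcal A$ be disjoint, and let $\xi$ be a fair coin on $E$ over $\mathcal A$. Let $\xi'$ be a fair coin on $E'$ over an invariant $\sigma$-field that contains $\mathcal A$ and makes $\xi$ measurable. Then $\xi$ and $\xi'$ together form a fair coin on $E\cup E'$ over $\mathcal A$.

**Lemma A.1.** If $E\in\mathcal A$ and $h(\mathcal A)+\mathbb P(E)H(p)<h$, then there is a $p$-coin on $E$ over $\mathcal A$.

*Proof.* We use the relative Sinai theorem of Thouvenot (1975); see also Seward (2020, Section 1). It states that an aperiodic ergodic system whose entropy relative to a factor is at least $H(p)$ has an i.i.d. Bernoulli$(p)$ factor independent of that factor.

Assume $\mathbb P(E)>0$. By the formula of Abramov (1959), the first-return map on $E$ has entropy $h/\mathbb P(E)$, and its factor $\mathcal A|_E$ has entropy $h(\mathcal A)/\mathbb P(E)$. The difference exceeds $H(p)$. Thouvenot's theorem gives $\xi$ with the required conditional law on the event $E$. By invariance the same holds on each $\tau^{-s}E$, and by ergodicity these sets cover almost all of $\Omega$. □

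*Proof of part 1.* By Sinai's theorem there is an invariant $\sigma$-field $\mathcal G$ with $\log2<h(\mathcal G)<h$. Put $\eta_k:=H(2^{-k})+2^{-k}\log(12\cdot4^k)$. Choose $k_0\ge1$ so that

$$\log2+H(2^{-k_0})<h(\mathcal G),\qquad h(\mathcal G)+2H(2^{-k_0})+2\eta_k<h\quad\text{for all }k\ge k_0.\tag{A.1}$$

We construct increasing sets $A_u$ with $\mathbb P(A_u)=u$, for dyadic $u\in[0,1]$. For a dyadic interval $I=(a,b]$, write $E_I:=A_b\setminus A_a$, and say that $I$ has order $k$ if its length is $2^{-k}$. We maintain the following property.

> $(P_k)$: For each $I=(a,b]$ of order $k$, the pairs $(\mathbf 1_{A_a},\mathbf 1_{A_b})\circ\tau^t$, $t\in\mathbb Z$, are i.i.d.

*Step 1: the initial grid.* Let $\delta:=2^{-k_0}$ and $A_0:=\emptyset$. Given $A_a\in\mathcal G$, put $p:=\delta/(1-a)$. The quantity $H(a)+(1-a)H(p)$ is the entropy of $(a,\delta,1-a-\delta)$, so it is at most $\log2+H(\delta)<h(\mathcal G)$. Lemma A.1, applied within the factor $\mathcal G$, gives a $p$-coin $\xi$ on $\Omega\setminus A_a$ over the invariant $\sigma$-field generated by $A_a$. Set $A_{a+\delta}:=A_a\cup\{\xi=1\}$. Induction on $a$ gives $(P_{k_0})$, with all these sets in $\mathcal G$.

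*Step 2: refinement.* Assume $(P_k)$. Fix $B\in\mathcal F$ and disjoint dyadic intervals $K,K'$ of order at most $k$. We split each $E_I$ in half so that the parity of two consecutive choices records $\mathbf 1_B$, as in a one-time pad.

Let $\iota(\omega)$ be the interval $I$ of order $k$ with $\omega\in E_I$. For $I=(a,b]$ of order $k$, let $R_I$ equal a dummy symbol outside $E_I$, and let

$$R_I(\omega):=\big(\iota(\tau\omega),\ \iota(\tau^{-1}\omega),\ \mathbf 1_B(\tau^{-1}\omega)\big)\quad\text{for }\omega\in E_I.$$

Let $\mathcal A_I$ be the invariant $\sigma$-field generated by $A_a$ and $R_I$. We construct $\zeta_k:\Omega\to\{0,1\}$ whose restriction to each $E_I$ is a fair coin over $\mathcal A_I$, and which satisfies

$$\zeta_k\oplus(\zeta_k\circ\tau)=\mathbf 1_B\quad\text{on }E_K\cap\tau^{-1}E_{K'}.\tag{A.2}$$

For $I\subseteq K$ and $J\subseteq K'$ of order $k$, consider the cell $C_{IJ}:=E_I\cap\tau^{-1}E_J$. It belongs to both $\mathcal A_I$ and $\mathcal A_J$, and $B\cap C_{IJ}\in\mathcal A_J$. Since $K\cap K'=\emptyset$, the cells and their images under $\tau$ are pairwise disjoint. We treat the cells one at a time, and ensure that the part of $\zeta_k$ already defined inside each $E_I$ is a fair coin over $\mathcal A_I$.

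At any stage, let $\mathcal B_I$ be the invariant $\sigma$-field generated by $\mathcal A_I$ and this part of $\zeta_k$. It is generated by $A_a$ and by a function that is constant outside $E_I$ and takes at most $6\cdot4^k$ values on $E_I$. That function has entropy at most $\eta_k-2^{-k}\log2$. Moreover, $A_a$ differs from a set in $\mathcal G$ by a set of measure at most $2^{-k_0}$. By (A.1), for all $I,J$ of order $k$,

$$h(\mathcal B_I\vee\mathcal B_J)+2^{-k}\log2\le h(\mathcal G)+2H(2^{-k_0})+2\eta_k<h.\tag{A.3}$$

Lemma A.1 thus gives a fair coin $\xi$ on the next cell $C_{IJ}$ over $\mathcal B_I\vee\mathcal B_J$. Define

$$\zeta_k:=\xi\ \text{ on }C_{IJ},\qquad\zeta_k:=(\xi\oplus\mathbf 1_B)\circ\tau^{-1}\ \text{ on }\tau C_{IJ}.$$

By (i) and (ii), the parts defined inside $E_I$ and $E_J$ remain fair coins over $\mathcal A_I$ and $\mathcal A_J$, respectively. After the last cell, (A.2) holds. On the remainder of each $E_I$, let $\zeta_k$ be a fair coin over $\mathcal B_I$, which exists by (A.3). Property (ii) completes the construction of $\zeta_k$.

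Now set $A_{(a+b)/2}:=A_a\cup(E_I\cap\{\zeta_k=0\})$. Since $A_a,A_b\in\mathcal A_I$, the translates of $(\mathbf 1_{A_a},\mathbf 1_{A_{(a+b)/2}},\mathbf 1_{A_b})$ are i.i.d. This gives $(P_{k+1})$.

*Step 3: the limit.* Let $B$ range over a countable family generating $\mathcal F$. There are countably many triples $(K,K',B)$, so we can use each of them at some stage $k$. Define $f(\omega):=\inf\{u:\omega\in A_u\}$. Then $f$ is uniform, and $\{f\le u\}=A_u$ almost surely for dyadic $u$. Hence $\mathbb P(\max_{t\in\mathcal S}X_t\le u)=u^{|\mathcal S|}$ for dyadic $u$, and by monotonicity for all $u\in[0,1]$. This is Kolmogorov independence.

Almost surely, $\zeta_k$ is the $(k+1)$-th binary digit of $f$. By (A.2), each set $B\cap\{X_0\in K,X_1\in K'\}$ belongs to $\sigma(X_0,X_1)$. The union over $K,K'$ is $B\cap\{X_0\ne X_1\}$, up to a null set. Finally, $(P_k)$ gives $\mathbb P(X_0=X_1)\le\sum_I\mathbb P(E_I)^2=2^{-k}$ for all $k\ge k_0$. Thus $B\in\sigma(X_0,X_1)$ up to a null set. □

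*Proof of parts 2 and 3.* The indicators at the median form a factor of entropy $\log2$. This proves part 2.

For part 3, take uniform marginals and suppose that $X_t=g^t(X_0)$. Fix $t\ge1$ and let $R:=\{u<1/2:g^t(u)\le u\}$. If $X_0\in R$, then $\max(X_0,X_t)\in R$. This maximum has density $2u$, so $\int_R1\,du\le\int_R2u\,du$, and $R$ is a null set. Hence, on the event $\{1/4<X_0<1/2\}$, we have $X_t>1/4$ for all $t\ge1$ almost surely. This is impossible, because the events $\{X_t\le1/4\}$ are independent and have probability $1/4$. □

### A.2 Proof of Theorem 3.1

*Proof. Upper bound.* Let $L$ be the largest $k$ with $N(c_k)\ge k$, and let $L:=0$ if there is none. A crossing occurs exactly when $L\ge1$. Suppose $i<L\le l$. Then $N(c_l)\ge N(c_L)>i$. Also $N(c_l)\le l$: this is trivial for $l=n$, and otherwise follows from $N(c_{l+1})\le l$. Since $N(c_l)$ is binomial,

$$\mathbb P(i<L\le l)\le b(i,l;c_l)\quad\text{for all }0\le i<l\le n.\tag{A.4}$$

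Summing over the blocks of a partition bounds the crossing probability by $V_n$.

*Choice of the last crossing.* For the converse, put $M_l:=\min_{l\le j\le n}V_j$. Then $0=M_0\le\dots\le M_n=V_n\le1$. Let $L$ now be a random variable in $\{0,\dots,n\}$ with $\mathbb P(1\le L\le l)=M_l$. It satisfies (A.4). Indeed, write $M_i=V_j$ with $j\ge i$. If $j\ge l$, then $M_l=M_i$. If $j<l$, then

$$M_l\le V_l\le V_j+b(j,l;c_l)\le M_i+b(i,l;c_l).$$

*Construction of the counts.* Put $c_{n+1}:=1$, $N(1):=n$, and $\Lambda_l:=L\,\mathbf 1(L\le l)$. For $l=n,n-1,\dots,1$, we use Lemma C.1 to choose

$$N(c_l)\sim\mathrm{Bin}(n,c_l)\quad\text{with}\quad\Lambda_l\le N(c_l)\le N(c_{l+1}).$$

Note that $\Lambda_l\le N(c_{l+1})$ by the preceding step. The hypothesis of the lemma holds for $i=0$ with $w=0$. For $1\le i\le j$, let $m:=\min(j,l)$. The event $\{i\le\Lambda_l,\ N(c_{l+1})\le j\}$ implies $i\le L\le m$. By (A.4), its probability is at most $b(i-1,j;c_m)$, so the hypothesis holds with $w=c_m$. If $c_l=c_{l+1}$, the two counts agree almost surely, so the notation is consistent.

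Set $N(0):=0$ and insert the remaining rationals $u\in(0,1)$ one at a time. If $w<u<v$ are the nearest levels already treated, Lemma C.1 applies to $A=N(w)$ and $B=N(v)$ with this $w$. We obtain a non-decreasing process on a countable dense set, with $N(u)\sim\mathrm{Bin}(n,u)$.

*Construction of the sample.* Let $Y_k:=\inf\{u:N(u)\ge k\}$. Then $Y_1\le\dots\le Y_n$, and by continuity $\mathbb P(Y_k\le u)=\mathbb P\{\mathrm{Bin}(n,u)\ge k\}$ for every $u\in[0,1]$. Let $(X_1,\dots,X_n)$ be an independent uniformly random rearrangement of $(Y_1,\dots,Y_n)$. The set $\{t:X_t\le u\}$ has binomial size and is uniform given its size, so its indicators are i.i.d. Bernoulli$(u)$. On $\{L=k\}$ with $k\ge1$, we have $X_{(k)}=Y_k\le c_k$. The crossing probability is therefore at least $\mathbb P(L\ge1)=V_n$. □

### A.3 Proof of Corollaries 1 and 2

*Proof.* The upper bounds come from the partition into singletons. For Corollary 1, take $c_k=(k/n-x)_+$ and use $D_n^+=\max_k(k/n-X_{(k)})$. The asymptotic formula is in Lemma C.2. For Corollary 2, take $c_k=\alpha k/n$ and use Cauchy's identity (Riordan, 1968, Section 1.5):

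$$\sum_{k=0}^n\binom nk\Big(\frac{\alpha k}n\Big)^k\Big(1-\frac{\alpha k}n\Big)^{n-k}=\sum_{j=0}^n\frac{n!}{(n-j)!}\Big(\frac\alpha n\Big)^j.$$

For the lower bounds, take an optimal partition in (3.1) with as many blocks as possible. If all blocks are singletons, we are done. Otherwise there is a block $(i,l]$ with $i<l-1$. Splitting off $l$ strictly increases the sum, so $b(i,l-1;c_{l-1})>b(i,l-1;c_l)$. Hence $c:=c_l\in(0,1)$, and by (C.1) the derivative of $b(i,l-1;\cdot)$ is negative at $c$. With $\beta_j:=\mathbb P\{\mathrm{Bin}(n-1,c)=j\}$, this means

$$\beta_i<\beta_{l-1}.\tag{A.5}$$

*Corollary 1.* Here $c=l/n-x$. The sequence $\beta_j$ is log-concave with mode $m:=\lfloor nc\rfloor$, and (A.5) forces $i<m$. Summing $\beta_{i-s}/\beta_i\le\beta_{m-s}/\beta_m$ over $s\ge0$ gives

$$\mathbb P\{\mathrm{Bin}(n,c)\le i\}\le\sum_{j\le i}\beta_j\le\frac{\beta_i}{\beta_m}<\frac{\beta_{l-1}}{\beta_m}.$$

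We also have

$$\frac{\beta_{j+1}\beta_{j-1}}{\beta_j^2}=\Big(1-\frac1{j+1}\Big)\Big(1-\frac1{n-j}\Big)\le e^{-4/(n+1)}.$$

The non-negative integer $r:=l-1-m$ is at least $nx-1$, so $r(r-1)\ge n^2x^2-3nx$. It follows that

$$\frac{\beta_{l-1}}{\beta_m}\le\exp\Big\{-\frac{2r(r-1)}{n+1}\Big\}\le e^{8x-2nx^2}.$$

Hoeffding's inequality gives $\mathbb P\{\mathrm{Bin}(n,c)>l\}\le e^{-2nx^2}$. Thus $V_n\ge b(i,l;c)\ge1-(1+e^{8x})e^{-2nx^2}$.

*Corollary 2.* By unimodality, (A.5) implies $\beta_0<\beta_{l-1}$. For $\alpha\le1/e$, however, the inequality of arithmetic and geometric means gives

$$\frac{\beta_{l-1}}{\beta_0}\le\frac{(\alpha l)^{l-1}}{(l-1)!}\Big(\frac{n-l/2}{n-\alpha l}\Big)^{l-1}\le(e\alpha)^{l-1}\le1.$$

So all blocks are singletons. □

### A.4 Proof of Theorem 3.3

*Proof.* Assume uniform marginals, fix $s>\sigma$, and put $Y_t:=\mathbf 1(X_t\le u)-u$. For $s_1\le\dots\le s_p\le t_1\le\dots\le t_q$, expanding both products gives

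$$\big|\operatorname{Cov}(Y_{s_1}\cdots Y_{s_p},\ Y_{t_1}\cdots Y_{t_q})\big|\le C2^{p+q}pq\,\rho(t_1-s_p).$$

Since $\rho$ is summable, $\operatorname{Var}(Y_1+\dots+Y_m)\le s^2m$ for all large $m$, uniformly in $u$. Apply Lemma C.3 with $A=s^2m$, so that $B$ is bounded. Uniformly in $u$ and in $0<y\le(\log m)^2$,

$$\mathbb P\big(|Y_1+\dots+Y_m|\ge s\sqrt{my}\big)\le2e^{-(1-o(1))y/2}.$$

For an integer interval $W$ of size $m$, let $\Delta(W):=\sup_u|\sum_{t\in W}\{\mathbf 1(X_t\le u)-u\}|$. A grid of levels with mesh $1/\lceil\sqrt m\rceil$ and monotonicity give

$$\mathbb P\big\{\Delta(W)\ge s\sqrt{my}+\sqrt m\big\}\le2\sqrt m\,e^{-(1-o(1))y/2}.\tag{A.6}$$

Fix $\epsilon>0$ and let $n_j:=\lceil(1+\epsilon)^j\rceil$. For $W=[1,n_j]$ and $y=(1+\epsilon)\log n_j$, the bound (A.6) is summable in $j$.

For large $n$ with $n_j<n\le n_{j+1}$, the interval $W=(n_j,n]$ has size at most $2\epsilon n$. If its size is at most $\sqrt n$, then $\Delta(W)\le\sqrt n$. Otherwise, (A.6) with $y=4\log n$ gives the bound $n^{-3/2+o(1)}$, which is summable in $n$. Since $nD_n\le\Delta([1,n_j])+\Delta((n_j,n])$, the Borel–Cantelli lemma yields

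$$\limsup_n\sqrt{n/\log n}\,D_n\le s\sqrt{1+\epsilon}+s\sqrt{8\epsilon}\quad\text{almost surely.}$$

Let $\epsilon\downarrow0$ and $s\downarrow\sigma$. □

### A.5 Proof of Theorem 3.4

*Proof of part 1.* The upper bound is Theorem 3.3. Fix $\theta\in(0,1/2)$ and choose $\epsilon\in(0,1/4)$ with $2\theta^2/(1-4\epsilon^2)<1/2-\epsilon$. Take levels spaced by $n^{\epsilon-1/2}$ in $[1/2-\epsilon,1/2]$, and apply Lemma B.1 with each level in its own group. Outside an event of probability $O(n^{-2})$, the counts $N(u)$ are within $o(\sqrt n)$ of independent binomial variables $N^*(u)$.

By Stirling's formula, uniformly over these levels,

$$\mathbb P\big\{N^*(u)\ge nu+\theta\sqrt{n\log n}\big\}\ge n^{-2\theta^2/(1-4\epsilon^2)-o(1)}.$$

There are at least $\epsilon n^{1/2-\epsilon}$ levels. Hence, for some $c>0$ and all large $n$, the probability that none of these events occurs is at most $\exp(-n^c)$. The Borel–Cantelli lemma gives $\liminf_n\sqrt{n/\log n}\,D_n\ge\theta$ almost surely. □

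*Proof of part 2.* Fix $y$ and put $\lambda:=e^{-y}$. Call a positive sequence $x=x_n$ *admissible* if $2nx^2=\ell_n+y+o(1)$. Then

$$x\sim\tfrac12\sqrt{\log n/n},\qquad e^{-2nx^2}\sim\lambda x,\qquad\Sigma_n(x)\to\lambda/2,$$

and the sequences $x\pm n^{-0.51}$ are also admissible.

Let $\delta:=n^{-0.55}$. Place in $[1/4,3/4]$ as many closed intervals as possible with endpoints in $\delta\mathbb Z$, length $\lfloor n^{0.25}\rfloor\delta$, and consecutive gaps $\gamma:=\lceil n^{0.2}\rceil\delta$. We call them *bands*. There are $O(n^{0.3})$ bands, and the part of $[1/4,3/4]$ they leave uncovered has length $O(n^{-0.05})$. With $c_k:=k/n-x$, define for a closed interval $J$

$$E_J^\pm:=\Big\{\sup_{u\in J}\pm\{F_n(u)-u\}\ge x\Big\},\qquad\mu(J):=\sum_{c_k\in J}\pi_k.$$

*Step 1: one interval.* The function $F_n(u)-u$ is right-continuous and has only upward jumps. If $E_J^+$ occurs, then either this function is at least $x$ at the right endpoint of $J$, or it equals $x$ somewhere in $J$. In the second case, $N(c_k)=k$ for some $c_k\in J$. Therefore

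$$\mathbb P(E_J^+)\le\mu(J)+e^{-2nx^2}.\tag{A.7}$$

Now let $J\subseteq[1/4,3/4]$ have length at most $n^{-0.3}$. Bonferroni's inequality for the events $\{N(c_k)=k\}$ and part 2 of Lemma B.2 give

$$\mathbb P(E_J^+)\ge\mu(J)\Big\{1-\sum_{1\le j\le n^{0.7}}\frac{16j}n\big(e^{-2jx}+e^{-2nx^2}\big)\Big\}=\mu(J)\Big\{1-O\Big(\frac1{nx^2}+n^{0.4}x\Big)\Big\}.\tag{A.8}$$

The error term tends to 0, uniformly in $J$.

Reflecting both the sites and the labels preserves the particle system in Definition 2.3. Hence $\{1-X_{-t}\}$ has the same law as $\{X_t\}$, and $\mathbb P(E_J^-)=\mathbb P(E^+_{1-J})$.

*Step 2: summing over bands.* By Lemma C.2, the indices with $c_k\notin[1/4,3/4]$ contribute $o(1)$ to $\Sigma_n(x)$, and each other index contributes $O(\sqrt{\log n}/n)$. The complement of the bands consists of $O(n^{0.3})$ intervals, whose closures thus have total $\mu$-measure $o(1)$. The same is true of its reflection. By (A.7), (A.8), and the symmetry, $|F_n(u)-u|$ has supremum less than $x$ outside the bands with probability tending to one, and

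$$\sum_J\mathbb P(E_J^\pm)\to\frac\lambda2,\qquad\max_J\mathbb P(E_J^\pm)\to0.$$

Here and below, $J$ ranges over the bands.

If both $E_J^+$ and $E_J^-$ occur, there are distinct $u,v\in J\cap\delta\mathbb Z$ with $F_n(u)-u\ge x-\delta$ and $F_n(v)-v\le-(x-\delta)$. By part 1 of Lemma B.2 and Hoeffding's inequality, a given pair has this property with probability at most $e^{-4n(x-\delta)^2}=O(\log n/n)$. There are $O(n^{0.8})$ pairs in total, so $\sum_J\mathbb P(E_J^+\cap E_J^-)\to0$. Writing $T_J:=\sup_{u\in J}|F_n(u)-u|$, we conclude that

$$\prod_J\mathbb P(T_J<x)\to e^{-\lambda}\quad\text{for every admissible }x.\tag{A.9}$$

*Step 3: decoupling.* Apply Lemma B.1 to the groups $J\cap\delta\mathbb Z$, noting that $(\gamma\delta)^{-1/2}\le n^{0.45}$. The variables $T_J^*:=\max_{u\in J\cap\delta\mathbb Z}|N^*(u)/n-u|$ are independent. Each has the law of the corresponding grid maximum for $N$, which lies in $[T_J-\delta,T_J]$. Since $\delta\le n^{-0.51}$, (A.9) also holds for $T_J^*$.

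With probability tending to one, $\max_J|T_J-T_J^*|\le\delta+12n^{-0.55}\log n\le n^{-0.51}$. Applying (A.9) for $T_J^*$ at $x\pm n^{-0.51}$ gives $\mathbb P(\max_JT_J<x)\to e^{-\lambda}$. By Step 2, $\mathbb P(D_n<x)\to e^{-\lambda}$. The limit is continuous in $y$, which completes the proof. □

## B QUEUEING ESTIMATES FOR THE SPEED PROCESS

Let $0<u<v<1$. Let the arrivals $\{a_t\}$ and the services $\{s_t\}$ be independent i.i.d. Bernoulli sequences with means $u$ and $v$. The stationary queue and its departures are given by

$$Q_t=(Q_{t-1}+a_t-s_t)_+,\qquad d_t=Q_{t-1}+a_t-Q_t.$$

We use two known results.

- **Burke's property** (Hsu and Burke, 1976). The departures are i.i.d. Bernoulli$(u)$, the length $Q_t$ is independent of $\{d_i\}_{i\le t}$, and
$$\mathbb P(Q_t=m)=(1-r)r^m,\qquad r:=\frac{u(1-v)}{v(1-u)},\qquad1-r=\frac{v-u}{v(1-u)}.$$

- **The tandem representation** (Ferrari and Martin, 2007; Amir et al., 2011, Corollary 1.6 and Theorem 2.2). Let $0<u_1<\dots<u_K<1$, and take independent i.i.d. Bernoulli sequences $s^{(k)}$ with means $u_k$. For each $k$, feed $s^{(k)}$ as arrivals through queues in series with services $s^{(k+1)},\dots,s^{(K)}$. The $K$ final outputs have the same joint law as the sequences $\{\mathbf 1(X_t\le u_k)\}_t$, $1\le k\le K$, of the speed process.

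**Lemma B.1.** Consider at most $n$ levels in $(0,1)$, any two at distance at least $\delta$. Divide them into groups of consecutive levels, with distinct groups at distance at least $\gamma\ge\delta$. Then the counts $N(u)$ of the speed process can be coupled with variables $N^*(u)$ such that:

1. $N^*$ has the same joint law as $N$ within each group, and is independent across groups;
2. $\max_u|N(u)-N^*(u)|\le12(\gamma\delta)^{-1/2}\log n$ with probability at least $1-4e^4n^{-2}$.

*Proof.* In the tandem representation, stop the stream $s^{(k)}$ after the last server of its own group, and let $N^*(u_k)$ count its output at times $1,\dots,n$. Part 1 follows by applying the representation to each group.

We have $N(u_k)-N^*(u_k)=Z_0-Z_n$, where $Z_t$ is the total length of the queues that this stream forms at the servers of later groups. By Burke's property, at a fixed time these lengths are independent geometric variables $G_j$. Their ratios satisfy $r_j\le e^{-w_j}$, where $w_j:=u_j-u_k$, and

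$$\sum_jw_j^{-2}\le\sum_{i\ge0}(\gamma+i\delta)^{-2}\le\frac2{\gamma\delta}.$$

For $|\theta|\le w_j/2$, the second derivative of $\log\mathbb Ee^{\theta G_j}$ is $r_je^\theta/(1-r_je^\theta)^2\le16/w_j^2$. Taking $\theta:=\sqrt{\gamma\delta}/2$, we get

$$\mathbb Ee^{\pm\theta(Z_t-\mathbb EZ_t)}\le\exp\Big(8\theta^2\sum_jw_j^{-2}\Big)\le e^4.$$

Hence $\mathbb P(|Z_t-\mathbb EZ_t|>3\theta^{-1}\log n)\le2e^4n^{-3}$. Since $\mathbb EZ_0=\mathbb EZ_n$, a union bound over the two times and all levels gives part 2. □

**Lemma B.2.** For the speed process and $1/4\le u<v\le3/4$, the following hold:

1. $\mathbb P\{N(u)\ge y,\ N(v)\le z\}\le\mathbb P\{N(u)\ge y\}\,\mathbb P\{N(v)\le z\}$ for all $y,z$, and likewise with $u$ and $v$ exchanged.
2. If $u=k/n-x$ and $v=l/n-x$ with $x>0$ and integers $k<l\le n$, then for $j:=l-k$,
$$\mathbb P\{N(u)=k\mid N(v)=l\}\le\frac{16j}n\big(e^{-2jx}+e^{-2nx^2}\big).$$

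*Proof.* Use the representation with one queue. Let $A_t$ and $S_t$ be the numbers of arrivals and services at times $1,\dots,t$, and let $M:=\max_{0\le t\le n}(S_t-A_t)$. Solving the recursion for $Q_n$ gives $N(v)=S_n$ and

$$N(u)=S_n-(M-Q_0)_+=\min\Big\{S_n,\ \min_{0\le t\le n}(Q_0+A_t+S_n-S_t)\Big\}.$$

Given $Q_0$ and $a_1,\dots,a_n$, both counts are non-decreasing functions of the independent variables $s_1,\dots,s_n$. The law of $N(v)$ is unaffected by this conditioning. Part 1 follows from the inequality of Harris (1960).

Given $S_n=l$, we have $N(u)=k$ exactly when $Q_0=M-j$. Moreover, $M-j\ge k-A_n$. Since $Q_0$, the later arrivals, and the later services are independent,

$$\mathbb P\{N(u)=k\mid N(v)=l\}=\mathbb E\big\{(1-r)r^{M-j}\mathbf 1(M\ge j)\mid S_n=l\big\}\le(1-r)\,\mathbb E\,r^{(k-A_n)_+}.$$

Here $1-r\le16j/n$ and $-\log r=\int_u^v\{w(1-w)\}^{-1}dw\ge4j/n$. For $\theta:=4\min(j/n,x)$, Hoeffding's lemma gives

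$$\mathbb E\,r^{(k-A_n)_+}\le\mathbb Ee^{-\theta(k-A_n)}\le e^{-\theta nx+n\theta^2/8}.$$

This is at most $e^{-2jx}$ if $j\le nx$, and equals $e^{-2nx^2}$ otherwise. □

## C SUPPORTING LEMMAS

Lemma C.1 is used for Theorem 3.1, Lemma C.2 for Corollary 1 and Theorem 3.4, and Lemma C.3 for Theorem 3.3.

**Lemma C.1.** Let $A\le B$ be random variables in $\{0,\dots,n\}$ with $B\sim\mathrm{Bin}(n,v)$, and let $0\le u\le v$. Suppose that for all $0\le i\le j\le n$ there is $w\in[0,u]$ with

$$\mathbb P(i\le A,\ B\le j)\le b(i-1,j;w).$$

Then, on an extended probability space, there is $Z\sim\mathrm{Bin}(n,u)$ with $A\le Z\le B$.

*Proof.* Write $\beta_j(u):=\mathbb P\{\mathrm{Bin}(n-1,u)=j\}$. For $-1\le i<l\le n$,

$$\frac d{du}b(i,l;u)=n\{\beta_i(u)-\beta_l(u)\}.\tag{C.1}$$

Unless one of these two terms vanishes identically, the ratio $\beta_l/\beta_i$ is increasing on $(0,1)$. So the derivative stays negative once it is negative, and $b(i,l;\cdot)$ attains its minimum over any interval at an endpoint.

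The probability $\mathbb P(i\le A,B\le j)$ is at most $b(i-1,j;w)$ by assumption, and at most $b(i-1,j;v)$ because $A\le B$. It is therefore at most $b(i-1,j;u)$. Splitting a set $G\subseteq\{0,\dots,n\}$ into maximal intervals gives

$$\mathbb P\big(\{A,\dots,B\}\subseteq G\big)\le\mathbb P\{\mathrm{Bin}(n,u)\in G\}.$$

By the supply–demand form of Hall's theorem (Gale, 1957), these inequalities are sufficient for a coupling with $Z\in\{A,\dots,B\}$. □

**Lemma C.2.** Suppose $nx^2\to\infty$ and $nx^4\to0$. Then $\Sigma_n(x)\sim e^{-2nx^2}/(2x)$. For fixed $\epsilon\in(0,1/2)$, the terms with $|k/n-1/2|>\epsilon$ sum to $o\{\Sigma_n(x)\}$, and the other terms are uniformly $O(n^{-1/2}e^{-2nx^2})$.

*Proof.* With $p:=k/n$, we have $\pi_k=w_ke^{-nK}$, where

$$w_k:=\binom nkp^k(1-p)^{n-k},\qquad K:=\int_0^x\frac{y\,dy}{(p-y)(1-p+y)}.$$

By Stirling's formula, $\sum_kw_k=O(\sqrt n)$, and $w_k\sim\{2\pi np(1-p)\}^{-1/2}$ uniformly for $|p-1/2|\le\epsilon$. Put $z:=p-1/2-2x/3$, and note the identities

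$$\frac1{s(1-s)}=4+\frac{16(s-1/2)^2}{1-4(s-1/2)^2},\qquad16\int_0^xy\Big(p-y-\frac12\Big)^2dy=8x^2\Big(z^2+\frac{x^2}{18}\Big).$$

They give $K\ge2x^2+8x^2z^2$, which proves the bound on individual terms. It also shows that the terms with $|p-1/2|>\epsilon$ sum to

$$O\big(\sqrt n\,e^{-2nx^2-2\epsilon^2nx^2}\big)=o\big(e^{-2nx^2}/x\big).$$

For small $\epsilon$ and $|p-1/2|\le\epsilon$, the identities give $nK=2nx^2+8\{1+O(\epsilon^2)\}nx^2z^2+o(1)$. Comparing the sum over $k$ with a Gaussian integral and then letting $\epsilon\downarrow0$, we obtain

$$\Sigma_n(x)\sim\sqrt{\frac2{\pi n}}\cdot n\sqrt{\frac\pi{8nx^2}}\cdot e^{-2nx^2}=\frac{e^{-2nx^2}}{2x}.\qquad\square$$

**Lemma C.3** (Doukhan and Neumann (2007), Theorem 1). Let $Y_1,\dots,Y_m$ be centered and bounded by $M$ in absolute value. Suppose that for all $s_1\le\dots\le s_p\le t_1\le\dots\le t_q$,

$$\big|\operatorname{Cov}(Y_{s_1}\cdots Y_{s_p},\ Y_{t_1}\cdots Y_{t_q})\big|\le K^2M^{p+q-2}pq\,\rho(t_1-s_p),$$

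where $\rho$ is non-increasing and satisfies (3.3). Then, for $z>0$ and any $A\ge\operatorname{Var}(\sum_tY_t)$,

$$\mathbb P\Big(\sum_{t=1}^mY_t\ge z\Big)\le\exp\Big\{-\frac{z^2/2}{A+B^{1/(a+2)}z^{(2a+3)/(a+2)}}\Big\},$$

where $B:=2\max(K,M)\,L_2\max(2^{4+a}mK^2L_1/A,\ 1)$.
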